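\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Zs}{Z^\star}

\title{L-PDFP: Feasibility Pump Projections at the Linear Rate\\ of the Best Symmetric Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The projection step of the feasibility pump is an $\ell_1$ problem. Liu, Lu and Mazumder solve it by a first-order method, PDFP, whose accelerated linear rate is governed by a Euclidean sharpness constant. We show that sharpness may instead be measured in any pair of symmetric norms. Our method, L-PDFP, keeps the cost of a PDFP iteration and lets each coordinate adjust its own step size. Its iteration count is linear in the condition number of the chosen norms. The overhead is constant for fixed $\ell_p$ norms with $1<p<\infty$, and polylogarithmic in the dimension in general. The norms need not be known: a single method attains the rate of the best pair up to a subpolynomial factor. On a projection with one constraint and $n$ variables, PDFP needs $\Omega(\sqrt n)$ iterations in the worst case to halve the distance to the solution set, under every diagonal preconditioner. L-PDFP reaches distance $\varepsilon$ in $O(\log^3n\log(1/\varepsilon))$ iterations.
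\end{abstract}

%======================================================================
\section{Introduction}

The feasibility pump~\cite{FGL} looks for a solution of a mixed-integer program by repeated rounding and projection. Given a rounded point $\tilde x$ and weights $q\ge0$, the projection is
\begin{equation}\label{eq:proj}
\min\Big\{\sum_{j=1}^n q_j|x_j-\tilde x_j|\;:\;A_{\rm ineq}x\le b_{\rm ineq},\ A_{\rm eq}x=b_{\rm eq},\ x\in X\Big\},
\end{equation}
where $X$ is a box. Liu, Lu and Mazumder~\cite{LLM} introduced PDFP, which applies the restarted Halpern version~\cite{LY} of the primal--dual hybrid gradient method (PDHG)~\cite{CP} to a saddle-point form of~\eqref{eq:proj}. Their main theorem bounds its iteration count by $O(\alpha_P^{-1}\log(1/\varepsilon))$, where $\alpha_P$ is a sharpness constant in the Euclidean norm attached to PDHG.

This order is optimal in terms of the Euclidean constant~\cite{AHLL}, but the constant itself can be poor for a simple reason. One row with $n$ unit entries forces small steps on most of its variables, even if only one of them has to move. As a map from $\ell_1$ to $\ell_1$, the same row has norm one. It is therefore natural to measure primal points in $\ell_1$ and multipliers in $\ell_\infty$. Other matrices favor other norms, and the user will rarely know which.

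We obtain the accelerated rate in all of these geometries. We make three contributions.
\begin{enumerate}[nosep]
\item \textbf{The accelerated rate in every pair of symmetric norms} (Sections~\ref{sec:alg} and~\ref{sec:conv}). Let $\gamma$ be the operator norm and $\alpha$ the sharpness constant in the chosen norms, and let $D$ be the number of primal and dual variables. L-PDFP halves a bound on the distance to the solution set every $O(a^3\gamma/\alpha)$ iterations (Theorem~\ref{thm:rate}). Here $a=O(1)$ for fixed $\ell_p$ norms with $1<p<\infty$, $a=O(\log D)$ for all $\ell_p$ norms, and $a=O(\log^2D)$ for all symmetric norms. The Euclidean case has the order of the bound in~\cite{LLM}.
\item \textbf{The best norms without knowing them} (Section~\ref{sec:auto}). A method that is given neither the norms, nor $\alpha$, $\gamma$ or the initial distance, loses only a factor $2^{O(\sqrt{\log D})}=D^{o(1)}$ against the best pair of norms (Theorem~\ref{thm:auto}).
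\item \textbf{An explicit constant and a polynomial gap} (Section~\ref{sec:compare}). For totally unimodular constraints we give an explicit $\ell_1$--$\ell_\infty$ sharpness constant, valid for all integer targets. We then exhibit a projection with $\gamma/\alpha=4$ on which $\alpha_P<n^{-1/2}$ under every diagonal preconditioner. PDFP itself is slow there, so the improvement requires a change of algorithm.
\end{enumerate}
These are complexity results. The absolute constants are large and have not been optimized, and we report no experiments.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:back} sets up the problem. Sections~\ref{sec:alg}--\ref{sec:compare} contain the results, and Section~\ref{sec:concl} lists open questions.

%======================================================================
\section{Related work}\label{sec:related}

In this section, we place our results among three lines of research and name the ideas we take from each.

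\paragraph{Restarts and sharpness.}
Applegate et al.~\cite{AHLL} proved the accelerated linear rate of restarted PDHG for LP, together with a matching lower bound. Lu and Yang~\cite{LY} proved it for the Halpern iteration. The theorem of~\cite{LLM}, which is our starting point, adapts their analysis, as do~\cite{LT,LCYW} in other settings. All of these measure sharpness in a Euclidean norm. Hinder~\cite{Hinder} gives an explicit bound for totally unimodular LPs, which contains the square root of the number of nonzeros. Cole et al.~\cite{CHTV} give a method that depends only logarithmically on the right-hand side and cost, with a factor $n^{1.5}m^2$ for $m$ constraints. Our explicit bound is logarithmic in $n$ but linear in the initial distance, so it is not comparable with the latter.

\paragraph{Non-Euclidean methods.}
Mirror-prox~\cite{Nem} has rate $O(1/t)$ when both norms admit strongly convex functions of small range. Restarting such methods under a growth condition is a standard device~\cite{JN,RdA}. For $\ell_p$ with $p>2$, however, the range grows as a power of the dimension. Sherman~\cite{Sherman} overcame this for $\ell_1$--$\ell_\infty$ games through area convexity, and Jambulapati and Tian~\cite{JT} sharpened his bound. Their methods are the closest precedent for our $\ell_1$--$\ell_\infty$ case. They give sublinear rates on bounded domains, and they also multiply by the entrywise absolute value of the matrix. Recent advances for simplex games~\cite{KOS} and for packing and covering~\cite{DK} likewise give sublinear rates in prescribed geometries.

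\paragraph{Coordinatewise step sizes.}
Fixed diagonal steps for PDHG are due to Pock and Chambolle~\cite{PC}, and Lu and Zhang~\cite{LZ} adjust them online. Shrinking a step in response to the movement of the iterate appears in Ene, Nguyen and Vladu~\cite{ENV}. Enlarging it with the distance traveled appears in Ivgi, Hinder and Carmon~\cite{DoG}. Our rule can do either, depending on the norm. We also use two known tools: the dyadic decomposition of symmetric norms, as in~\cite{BBCKY}, and Krivine's application of Grothendieck's inequality to square functions~\cite{Pisier}.

%======================================================================
\section{Background}\label{sec:back}

In this section, we recall the guarantee for PDFP and define sharpness in general norms.

\paragraph{Notation.} The matrix $A\in\R^{m\times n}$ and the vector $b$ collect all constraints of~\eqref{eq:proj}, with $m\ge1$. We write $\Pi_C$ and $N_C$ for the Euclidean projection and the normal cone, $e_j$ for a unit vector, $\norm\cdot_*$ for a dual norm, and $p^*$ for the exponent conjugate to $p$. A norm is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone in the absolute values of the coordinates, and its dual is symmetric.

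\subsection{PDFP and its guarantee}

We study the problem
\begin{equation}\label{eq:saddle}
\min_{x\in X}\max_{w\in W}\ \ip cx-\ip w{Kx-\bar b},
\end{equation}
where $X$ and $W$ are closed, possibly unbounded boxes and $K\ne0$. This form includes every LP. The projection~\eqref{eq:proj} is the case $c=0$, $w=(s,y)$, $K=\binom IA$, $\bar b=(\tilde x,b)$ and $W=[-q,q]\times Y$, where $Y$ requires $y_i\le0$ on the inequality rows. Let $z=(x,w)\in\R^D$. The set of saddle points is $\Zs=F^{-1}(0)$, where $F$ is the monotone operator
\[
F(z):=\big(c-K^\top w+N_X(x),\ Kx-\bar b+N_W(w)\big).
\]
Throughout, we assume $\Zs\neq\emptyset$. For the projection this holds whenever~\eqref{eq:proj} is feasible~\cite[Lemma~5.2]{LLM}.

For step sizes with $\eta\sigma\norm K_2^2<1$, the PDHG operator $T(z)=(x^+,w^+)$ is
\begin{equation}\label{eq:pdhg}
x^+=\Pi_X\big(x-\eta(c-K^\top w)\big),\qquad w^+=\Pi_W\big(w-\sigma(K(2x^+-x)-\bar b)\big).
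\end{equation}
It equals $(P+F)^{-1}P$ for $P=\bigl(\begin{smallmatrix}\eta^{-1}I&K^\top\\K&\sigma^{-1}I\end{smallmatrix}\bigr)$, and it is firmly nonexpansive in the norm $\norm z_P=\ip z{Pz}^{1/2}$. PDFP repeatedly averages $2T(z)-z$ with an anchor, and restarts at $T(z)$. Suppose that
\begin{equation}\label{eq:alphaP}
\alpha_P\dist_P(z,\Zs)\le\norm{z-T(z)}_P
\end{equation}
whenever $T(z)$ lies in a ball that contains the images of all iterates. Then PDFP, restarted every $\lceil e/\alpha_P\rceil$ iterations, reduces $\dist_P(\cdot,\Zs)$ by the factor $e$ per restart~\cite[Theorem~5.4]{LLM}.

\subsection{Sharpness in symmetric norms}

Choose one symmetric norm for $x$ and another for $w$. We write both as $\norm\cdot$, set $\norm z:=(\norm x^2+\norm w^2)^{1/2}$, and let $\dist$ be the associated distance. The \emph{operator norm} of $K$ is the least $\gamma$ with
\begin{equation}\label{eq:gamma}
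|\ip w{Kx}|\le\gamma\norm x\norm w\qquad\text{for all }x,w.
\end{equation}
We call the problem \emph{$(\alpha,R)$-sharp} if
\begin{equation}\label{eq:sharp}
\alpha\dist(z,\Zs)\le\norm v_*\qquad\text{whenever }v\in F(z)\text{ and }\dist(z,\Zs)\le R.
\end{equation}
For every $R>0$, some $\alpha>0$ works. Indeed, the graph of $F$ is a finite union of polyhedra. By Robinson's theorem~\cite[Prop.~1]{Rob}, there are $C_0,r_0>0$ such that $\dist(z,\Zs)\le C_0\norm v_*$ whenever $v\in F(z)$ and $\norm v_*\le r_0$. Thus we may take $\alpha=\min\{1/C_0,r_0/R\}$.

The Euclidean theory corresponds to $\norm x=\norm x_2/\sqrt\eta$ and $\norm w=\norm w_2/\sqrt\sigma$. Then $\gamma=\sqrt{\eta\sigma}\norm K_2<1$ and $\norm z_P^2\ge(1-\gamma)\norm z^2$. If $v\in F(z)$, then $T(z+P^{-1}v)=z$. Inequality~\eqref{eq:alphaP} at $z+P^{-1}v$ therefore gives the inequality in~\eqref{eq:sharp} at $z$, with $\alpha=(1-\gamma)\alpha_P$. On a common region, and for a fixed $\gamma<1$, we thus have $\gamma/\alpha=O(1/\alpha_P)$.

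%======================================================================
\section{L-PDFP: a projector with coordinatewise levels}\label{sec:alg}

In this section, we describe the method. Each coordinate carries an integer \emph{level}, which determines its step size. The level rises when the coordinate moves too far or oscillates too much. Section~\ref{sec:levels} derives the levels from the norm, and Section~\ref{sec:iter} states the algorithm.

\subsection{Level systems}\label{sec:levels}

Consider a symmetric norm on $\R^d$. Put $J:=\lfloor\log_2d\rfloor$ and $\beta_k:=2^{k-J}$ for $k\ge0$. The \emph{load} of a vector of levels $\kappa\in\{0,1,\dots\}^d$ is $B(\kappa):=\sum_j\beta_{\kappa_j}$. Note that $1\le B(0)<2$.

\begin{definition}\label{def:level}
A \emph{level system with constant $a\ge1$} is a sequence of radii $\rho_k>0$ such that, with $f_k:=\beta_k/\rho_k$:
\begin{enumerate}[nosep,label=(\roman*)]
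\item $(\rho_k)$ and $(f_k)$ are nondecreasing, and $f_k\to\infty$;
\item for every $\kappa$,
\[
\Big\|\Big(\big(\textstyle\sum_{k\le\kappa_j}\rho_k^2\big)^{1/2}\Big)_{j}\Big\|\le B(\kappa),\qquad
\Big\|\Big(\textstyle\sum_{k\le\kappa_j}f_k\Big)_{j}\Big\|_*\le aB(\kappa).
\]
\end{enumerate}
\end{definition}

Since $\rho_kf_k$ doubles from one level to the next, (i) implies $\rho_{k+1}\le2\rho_k$ and $f_{k+1}\le2f_k$.

\begin{lemma}\label{lem:levels}
Let $\nu(i):=\norm{e_1+\dots+e_i}$, and define
\begin{equation}\label{eq:radii}
\rho_k:=\frac1{\Lambda\,\nu(2^{J-k})}\quad(k\le J),\qquad\rho_k:=\sqrt{\beta_k}\,\rho_J\quad(k>J).
\end{equation}
For every symmetric norm, $\Lambda=J+5$ gives a level system with $a=(J+5)^2$. For the $\ell_p$ norm, $1\le p\le\infty$, the choice $\Lambda=4+\min\{J+1,2p\}^{1/2}$ gives one with $a=\Lambda\,(4+\min\{J+1,2p^*\})$.
\end{lemma}
\begin{proof}
By scaling, assume $\nu(1)=1$. Then the norm and its dual are both bounded by the $\ell_1$ norm. Averaging over permutations shows that $\nu_*(i):=\norm{e_1+\dots+e_i}_*=i/\nu(i)$. Write $\bar\rho_k:=\Lambda\rho_k$ and $\bar f_k:=f_k/\Lambda$. For $k\le J$ these equal $1/\nu(2^{J-k})$ and $1/\nu_*(2^{J-k})$, and for $k\ge J$ both equal $\sqrt{\beta_k}$. Since $\nu$ and $\nu_*$ are nondecreasing, (i) holds.

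Fix $\kappa$ and let $B=B(\kappa)\ge1$. We bound the two vectors in (ii), formed with $\bar\rho$ and $\bar f$. The levels above $J$ contribute at most $4B$ to either norm, because $\sum_{J<k\le\kappa_j}\sqrt{\beta_k}\le4\beta_{\kappa_j}$.

For $k\le J$, the set $S_k:=\{j:\kappa_j\ge k\}$ has at most $2^{J-k}B$ elements. The ratio $\nu(i)/i=1/\nu_*(i)$ is nonincreasing, so $\norm{\bar\rho_k\mathbf 1_{S_k}}\le B$. In the same way, $\norm{\bar f_k\mathbf 1_{S_k}}_*\le B$. Summing over $k$ bounds both norms by $(J+5)B$, which proves the first claim.

For $\ell_p$ and $k\le J$, we have $\bar\rho_k=\beta_k^{1/p}$ and $\bar f_k=\beta_k^{1/p^*}$. Since $1-2^{-\theta}\ge\theta/2$ on $[0,1]$, the sums over $k\le\min\{\kappa_j,J\}$ satisfy
\[
\sum\bar\rho_k^2\le\min\{J+1,2p\}\,\beta_{\kappa_j}^{2/p},\qquad
\sum\bar f_k\le\min\{J+1,2p^*\}\,\beta_{\kappa_j}^{1/p^*}.
\]
Finally, $\norm{(\beta_{\kappa_j}^{1/p})_j}_p=B^{1/p}\le B$, and likewise for $p^*$.
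\end{proof}

One of $p$ and $p^*$ is at most $2$, so $a=O(J+1)$ uniformly in $p$.

\subsection{The algorithm}\label{sec:iter}

Fix level systems for the two norms with a common constant $a$, and a number $\gamma$ that satisfies~\eqref{eq:gamma}. An \emph{epoch} has an anchor $z^0\in X\times W$, a distance estimate $R$ and a length $N$. It uses the parameters
\begin{equation}\label{eq:params}
r:=48aR,\qquad\lambda:=2^{15}\gamma,\qquad\tau_k:=\frac{\rho_k}{\lambda f_k}.
\end{equation}
A coordinate at level $k$ takes steps of size $\tau_k$, computed from the level system of its own block. Up to level $J$, each rise in level doubles the step for $\ell_1$, leaves it unchanged for $\ell_2$, and halves it for $\ell_\infty$.

Algorithm~\ref{alg:step} updates one coordinate. Its state consists of the level $k$, the offset $\hat u$ from the anchor at which the next step starts, and the sum $V$ of the squared steps taken at this level. When the level rises, the next step of that coordinate starts from the anchor. The quantity $h$ is needed only in the analysis.

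\begin{algorithm}[ht]
\caption{$\textsc{Step}(g)$ for coordinate $j$, with feasible interval $I_j$ and state $(k,\hat u,V)$.}\label{alg:step}
\begin{algorithmic}[1]
\State $u\gets\Pi_{I_j-z^0_j}(\hat u-\tau_kg)$
\While{$|u|>3r\rho_k$} \Comment{reject the trial}
  \State $(k,\hat u,V)\gets(k+1,0,0)$;\quad $u\gets\Pi_{I_j-z^0_j}(-\tau_kg)$
\EndWhile
\State $h\gets(u-\hat u)/\tau_k$;\quad $V\gets V+(u-\hat u)^2$;\quad $\hat u\gets u$ \Comment{accept it}
\If{$V+u^2\ge r^2\rho_k^2$} $(k,\hat u,V)\gets(k+1,0,0)$ \Comment{close the level} \EndIf
\State \Return $z^0_j+u$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:epoch} is the iteration~\eqref{eq:pdhg} with \textsc{Step} applied coordinatewise. We write $B_x$ and $B_w$ for the current loads of the two blocks, and $B:=B_x+B_w$.

\begin{algorithm}[ht]
\caption{$\textsc{Epoch}(z^0,R,N)$.}\label{alg:epoch}
\begin{algorithmic}[1]
\State set every state to $(0,0,0)$; from now on, \textbf{abort} as soon as $B>8$
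\For{$t=1,\dots,N$}
  \State $x^t\gets\textsc{Step}(c-K^\top w^{t-1})$
  \State $w^t\gets\textsc{Step}(K(2x^t-x^{t-1})-\bar b)$
\EndFor
\State \Return $\bar z=\frac1N\sum_{t=1}^Nz^t$
\end{algorithmic}
\end{algorithm}

\emph{L-PDFP} starts from $z^{0,0}\in X\times W$ and an estimate $R_0>0$, and computes
\begin{equation}\label{eq:outer}
z^{i+1,0}:=\textsc{Epoch}(z^{i,0},2^{-i}R_0,N),\qquad i=0,1,\dots
\end{equation}
We denote the iterates of epoch $i$ by $z^{i,t}$. An iteration costs one product with $K$, one with $K^\top$, and $O(D)$ further operations. A rejected trial needs no new product. An epoch has $O(D)$ level changes in total, since $\sum_j\kappa_j\le2^JB(\kappa)$ in each block.

%======================================================================
\section{Convergence of L-PDFP}\label{sec:conv}

In this section, we prove the rate. The step sizes need not satisfy the stability condition of PDHG, so the analysis cannot rest on nonexpansiveness. We use the load in its place. A small load keeps the iterates and their variation small (Lemma~\ref{lem:coord}). A solution near the anchor keeps the load small (Proposition~\ref{prop:load}). Sharpness then turns a completed epoch into progress (Proposition~\ref{prop:halve}).

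\begin{assumption}\label{ass}
(i) The two norms are symmetric, and the algorithm uses level systems for them with constant $a$. (ii) The parameter $\gamma$ satisfies~\eqref{eq:gamma}.
\end{assumption}

\begin{lemma}\label{lem:coord}
Apply Algorithm~\ref{alg:step} to arbitrary inputs $g_1,\dots,g_t$, starting from the state $(0,0,0)$. Let $u_i$ and $h_i$ be the accepted values, let $u_0:=0$, and let $\kappa$ be the final level. Every call terminates, and
\begin{enumerate}[nosep,label=(\alph*)]
\item $\sum_ih_iu_i\ge\lambda r^2(\beta_\kappa-\beta_0)/4\ge0$;
\item $|\sum_ih_i|\le3\lambda r\sum_{k\le\kappa}f_k$;
\item $|u_i|\le3r\rho_\kappa$ for all $i$, and $\sum_i(u_i-u_{i-1})^2\le64r^2\sum_{k\le\kappa}\rho_k^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The interval $I_j-z_j^0$ contains $0$. A trial from $\hat u=0$ thus has $|u|\le\rho_k|g|/(\lambda f_k)$, and the loop ends because $f_k\to\infty$. At every trial at level $k$, the closing rule ensures $|\hat u|<r\rho_k$ and $V<r^2\rho_k^2$.

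\emph{Step 1: a rejection is followed by a large trial.} Suppose that a trial at level $k$ is rejected, say with $u>3r\rho_k$. Then the interval contains $[0,3r\rho_k]$, and hence contains $r\rho_{k+1}$. Also $-\tau_kg\ge u-\hat u>2r\rho_k$, so $-g>2\lambda rf_k\ge\lambda rf_{k+1}$. Therefore $-\tau_{k+1}g>r\rho_{k+1}$, and the next trial is at least $r\rho_{k+1}$. The case $u<-3r\rho_k$ is symmetric. If that next trial is accepted, it closes level $k+1$ in the same call.

It follows that, if $\kappa\ge1$, level $\kappa-1$ was left by closing. Had it been left by a rejection, the same call would have ended above level $\kappa$.

\emph{Step 2: sums over one level.} Let $V_k$ be the value of $V$ after the last accepted step at level $k$, and let $\bar u_k$ be the offset accepted in that step. Both are zero if there was no such step. The steps at level $k$ start from $\hat u=0$, so they telescope:
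\[
\sum_{\text{level }k}h_i=\frac{\bar u_k}{\tau_k},\qquad
\sum_{\text{level }k}h_iu_i=\frac{V_k+\bar u_k^2}{2\tau_k}\ge0.
\]
For the closed level $\kappa-1$, the second sum is at least $\lambda r^2\beta_{\kappa-1}/2=\lambda r^2\beta_\kappa/4$. This proves (a). Offsets accepted at level $k$ have absolute value at most $3r\rho_k$, which proves (b) and the first part of (c).

The last step at level $k$ has length at most $4r\rho_k$, so $V_k\le17r^2\rho_k^2$. The difference $u_i-u_{i-1}$ is the step counted in $V$, except at the first accepted step of a level. There we use $(u_i-u_{i-1})^2\le2u_i^2+2u_{i-1}^2$. In total,
\[
\sum_i(u_i-u_{i-1})^2\le\sum_{k\le\kappa}(2V_k+2\bar u_k^2)\le52r^2\sum_{k\le\kappa}\rho_k^2.\qedhere
\]
\end{proof}

We now combine the coordinates. Let $h^i=(h^i_x,h^i_w)$ collect the values $h$ of iteration $i$, and let $\delta x^i:=x^i-x^{i-1}$ and $\delta w^i:=w^i-w^{i-1}$. Let $\pi_x$ be the vector with entries $(\sum_i(\delta x^i_j)^2)^{1/2}$, and define $\pi_w$ likewise. After any number of updates, Lemma~\ref{lem:coord} and Definition~\ref{def:level} give
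\begin{equation}\label{eq:block}
\begin{gathered}
\sum_i\ip{h_x^i}{x^i-x^0}\ge\frac{\lambda r^2}4\max\{B_x-2,0\},\qquad
\Big\|\sum_ih_x^i\Big\|_*\le3a\lambda rB_x,\\
\norm{x^i-x^0}\le3rB_x,\qquad\norm{\pi_x}\le8rB_x,
\end{gathered}
\end{equation}
and the same bounds hold for $w$.

Grothendieck's inequality~\cite{Pisier} states that, for a real matrix $M$ and vectors $\phi_l,\psi_j$ in a Euclidean unit ball,
\[
\Big|\sum_{l,j}M_{lj}\ip{\phi_l}{\psi_j}\Big|\le2\max_{\epsilon_l,\epsilon'_j\in\{\pm1\}}\sum_{l,j}M_{lj}\epsilon_l\epsilon'_j.
\]
Let $\phi_l$ and $\psi_j$ be the normalized sequences $(\delta w_l^i)_{i\le t}$ and $(\delta x_j^i)_{i\le t}$, leaving zero sequences at zero. Let $M_{lj}=K_{lj}(\pi_w)_l(\pi_x)_j$. Since sign changes preserve both norms, we obtain
\begin{equation}\label{eq:groth}
\Big|\sum_{i\le t}\ip{\delta w^i}{K\delta x^i}\Big|\le2\gamma\norm{\pi_x}\norm{\pi_w}\le128\gamma r^2B_xB_w.
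\end{equation}
This bound on the whole trajectory replaces the stability condition for a single step.

The projection in \textsc{Step} means that $-g-h$ is normal to $I_j$ at the new point. Hence
\[
v^i:=-h^i-(K^\top\delta w^i,\ K\delta x^i)\in F(z^i).
\]
For a reference point $z=(x,w)$, put $\xi^i:=x^i-x$ and $\omega^i:=w^i-w$. Expanding the products shows that
\[
\ip{\delta w^i}{K\xi^i}+\ip{\omega^i}{K\delta x^i}
=\ip{\omega^i}{K\xi^i}-\ip{\omega^{i-1}}{K\xi^{i-1}}+\ip{\delta w^i}{K\delta x^i}.
\]
Summing over $i$ gives
\begin{equation}\label{eq:identity}
\begin{gathered}
\sum_{i\le t}\ip{v^i}{z^i-z}=C_t-\sum_{i\le t}\ip{h^i}{z^i-z},\\
C_t:=\ip{\omega^0}{K\xi^0}-\ip{\omega^t}{K\xi^t}-\sum_{i\le t}\ip{\delta w^i}{K\delta x^i}.
\end{gathered}
\end{equation}

\begin{proposition}[bounded load]\label{prop:load}
Under Assumption~\ref{ass}, an epoch with $\dist(z^0,\Zs)\le R$ does not abort, whatever its length.
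\end{proposition}
\begin{proof}
Run the epoch without the abort rule. Levels never decrease, so it suffices to show that $B\le8$ after each update of a block. Initially $B<4$. Suppose that $B\le8$ before an update. The update leaves one of $B_x$ and $B_w$ unchanged, so afterwards
\begin{equation}\label{eq:boot}
B_xB_w\le8B.
\end{equation}

Take as reference point a solution $z$ with $\norm{z-z^0}\le R$. Let $E$ be the sum of the terms $\ip{h_x^i}{\xi^i}$ and $\ip{h_w^i}{\omega^i}$ over all updates made so far. By~\eqref{eq:block} and $r=48aR$,
\[
E\ge\frac{\lambda r^2}4(B-4)-3a\lambda rBR=\lambda r^2\Big(\frac{3B}{16}-1\Big).
\]

Monotonicity of $F$ gives $\ip{v^i}{z^i-z}\ge0$. So if the last update produced $w^t$, then $E\le C_t$ by~\eqref{eq:identity}. If it produced $x^{t+1}$, compare $K^\top w^t-c-h_x^{t+1}\in N_X(x^{t+1})$ with $K^\top w-c\in N_X(x)$. This yields $\ip{h_x^{t+1}}{\xi^{t+1}}\le\ip{\omega^t}{K\xi^{t+1}}$, and hence $E\le C_t+\ip{\omega^t}{K\xi^{t+1}}$.

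All iterates so far satisfy $\norm{\xi^i}\le4rB_x$ and $\norm{\omega^i}\le4rB_w$. In both cases, \eqref{eq:groth} and~\eqref{eq:boot} therefore give
\[
E\le(3\cdot16+128)\gamma r^2B_xB_w\le1408\gamma r^2B\le\lambda r^2B/16.
\]
The two bounds on $E$ imply $B\le8$.
\end{proof}

The next result makes no assumption on the distance from the anchor to $\Zs$. Section~\ref{sec:auto} relies on this.

\begin{proposition}[progress]\label{prop:halve}
Let Assumption~\ref{ass} hold, let the problem be $(\alpha,R)$-sharp, and let $N\ge2^{40}a^3\gamma/\alpha$. If $\textsc{Epoch}(z^0,R,N)$ does not abort, then its output satisfies $\dist(\bar z,\Zs)\le R/2$.
\end{proposition}
\begin{proof}
\emph{Step 1: a variational inequality for $\bar z$.} We have $B\le8$, hence $B_xB_w\le16$ and $\norm{z^t-z^0}\le24r$ for all $t$. Let $v\in F(z)$ be arbitrary, and use $z$ as the reference point. Substitute $\xi^N=\xi^0+(x^N-x^0)$ and $\omega^N=\omega^0+(w^N-w^0)$ in $C_N$. By~\eqref{eq:block} and~\eqref{eq:groth},
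\[
C_N\le3\gamma rB\norm{z-z^0}+(9+128)\gamma r^2B_xB_w\le\lambda r\big(\norm{z-z^0}+r\big).
\]
Also by~\eqref{eq:block}, $-\sum_i\ip{h^i}{z^i-z}\le24a\lambda r\norm{z-z^0}$. Monotonicity gives $N\ip v{\bar z-z}\le\sum_i\ip{v^i}{z^i-z}$. With~\eqref{eq:identity} and $\norm{z-z^0}\le\norm{z-\bar z}+24r$, we conclude that
\begin{equation}\label{eq:minty}
\ip v{\bar z-z}\le\frac{25a\lambda r}N\big(\norm{z-\bar z}+25r\big)\qquad\text{whenever }v\in F(z).
\end{equation}

\emph{Step 2: a test point.} Suppose that $\Delta:=\dist(\bar z,\Zs)>R/2$. Let $z^\star$ be a solution nearest to $\bar z$. Put $\theta:=R/(2\Delta)<1$ and $z':=z^\star+\theta(\bar z-z^\star)$. Then $\dist(z',\Zs)=\norm{z'-z^\star}=R/2$.

Add $\frac\alpha2\norm{x-x'}^2-\frac\alpha2\norm{w-w'}^2$ to the objective of~\eqref{eq:saddle}. The resulting function is continuous and convex--concave, and it tends to $+\infty$ in $x$ and to $-\infty$ in $w$. It therefore has a saddle point $z$ on $X\times W$~\cite[Ch.~VI, Prop.~2.2]{ET}. Put $\ell:=\norm{z-z'}$. A subgradient $g$ of $\frac12\norm\cdot^2$ at $u$ satisfies $\norm g_*=\norm u$ and $\ip gu=\norm u^2$. The optimality conditions thus provide $v\in F(z)$ with
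\[
\norm v_*=\alpha\ell,\qquad\ip v{z'-z}=\alpha\ell^2.
\]

Monotonicity gives $\ip v{z^\star-z}\le0$. Hence $\alpha\ell^2\le\ip v{z'-z^\star}\le\alpha\ell R/2$, so $\ell\le R/2$. It follows that $\dist(z,\Zs)\le R$ and $\norm{z-\bar z}\le\Delta$. Sharpness applies at $z$ and gives $\dist(z,\Zs)\le\ell$. Thus $R/2=\dist(z',\Zs)\le2\ell$.

Now use $\ip v{z^\star-z}\le0$ once more, together with~\eqref{eq:minty}:
\[
\frac{\alpha R^2}{16}\le\ip v{z'-z}\le\theta\ip v{\bar z-z}
\le\frac{25a\lambda r}N\Big(\frac R2+25r\Big)\le\frac{650a\lambda r^2}N.
\]
By~\eqref{eq:params}, this says that $N\le16\cdot650\cdot48^2\cdot2^{15}a^3\gamma/\alpha<2^{40}a^3\gamma/\alpha$, a contradiction.
\end{proof}

\begin{theorem}[accelerated linear convergence in symmetric norms]\label{thm:rate}
Let Assumption~\ref{ass} hold, let $R_0\ge\dist(z^{0,0},\Zs)$, and let the problem be $(\alpha,R_0)$-sharp. Run L-PDFP~\eqref{eq:outer} with $N=\lceil2^{40}a^3\gamma/\alpha\rceil$. Then no epoch aborts, and
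\[
\dist(z^{i,0},\Zs)\le2^{-i}R_0,\qquad i\ge0.
\]
Moreover, there is $z^\infty\in\Zs$ with $\norm{z^{i,t}-z^\infty}\le2^{12-i}aR_0$ for all $i$ and $0\le t\le N$.
\end{theorem}
\begin{proof}
The problem is $(\alpha,R)$-sharp for every $R\le R_0$. The first two claims thus follow by induction from Propositions~\ref{prop:load} and~\ref{prop:halve}. The iterates of epoch $i$ and their average lie within $24\cdot48a2^{-i}R_0$ of its anchor. Hence the anchors converge, and their limit lies in the closed set $\Zs$. Summing the geometric series gives $\norm{z^{i,t}-z^\infty}\le3\cdot1152\,a2^{-i}R_0$.
\end{proof}

Since $\alpha$ can always be decreased, we may assume $\alpha\le\gamma$. By Lemma~\ref{lem:levels}, L-PDFP then reaches distance $\varepsilon\le R_0/2$ within
\[
O\Big(\frac\gamma\alpha\log\frac{R_0}\varepsilon\Big)\times
\begin{cases}
1&\text{for two $\ell_p$ norms with fixed exponents in $(1,\infty)$},\\
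\log^3D&\text{for any two $\ell_p$ norms, including $\ell_1$ and $\ell_\infty$},\\
\log^6D&\text{for any two symmetric norms}
\end{cases}
\]
iterations. Diagonal preconditioning preserves the form~\eqref{eq:saddle}, so diagonally weighted versions of these norms are covered as well.

%======================================================================
\section{Convergence without knowing the norms}\label{sec:auto}

In this section, we remove the need to choose the norms and to know their constants. L-PDFP sees a norm only through the radii~\eqref{eq:radii}. We show that a short list of radius sequences serves all symmetric norms at once.

Call a symmetric norm \emph{admissible} if $1/D\le\norm{e_1}\le D$. Every symmetric norm has an admissible multiple, and the range leaves room to reweight the primal block against the dual block. Let $G:=\lceil\sqrt{\log_2D}\,\rceil$.

\begin{lemma}\label{lem:net}
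For each $d\le D$, there is an explicit list of at most $(2\log_2D+2)2^G$ sequences with the following property. For every admissible norm on $\R^d$, some sequence in the list is a level system with constant $a=4^G(\log_2D+5)^2$.
\end{lemma}
\begin{proof}
Split the $J$ steps from $0$ to $J$ into at most $G$ consecutive groups of at most $G$ steps each. Consider the functions $\psi$ on $\{0,\dots,J\}$ such that $\psi(0)$ is an integer in $[-\log_2D,\log_2D+1)$, and the increments of $\psi$ within each group are all $0$ or all $1$. For each such $\psi$, list the sequence
\[
\rho'_k:=\frac{2^{-G-\psi(J-k)}}{J+5}\quad(k\le J),\qquad\rho'_k:=\sqrt{\beta_k}\,\rho'_J\quad(k>J).
\]
The list has the stated size, and each member satisfies Definition~\ref{def:level}(i).

Given an admissible norm, put $\varphi(i):=\log_2\nu(2^i)$. Its increments lie in $[0,1]$. Start from $\psi(0)=\lceil\varphi(0)\rceil$. On each group, choose the increment $1$ if $\psi<\varphi$ at the start of the group, and $0$ otherwise. In the first case $\psi-\varphi$ starts negative and rises by at most $G$. In the second it starts nonnegative and falls by at most $G$. Hence $|\psi-\varphi|\le G$ everywhere.

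With $\rho_k$ from~\eqref{eq:radii} and $\Lambda=J+5$, we obtain $4^{-G}\rho_k\le\rho'_k\le\rho_k$ for all $k$. Definition~\ref{def:level}(ii) now follows from Lemma~\ref{lem:levels} and the monotonicity of the norm and its dual.
\end{proof}

As a stopping test that does not involve the unknown norms, we use the fixed-point residual of PDFP.

\begin{theorem}[the rate of the best norms]\label{thm:auto}
There is a deterministic method whose only inputs are problem~\eqref{eq:saddle}, a point $z^0\in X\times W$, the step sizes that define $T$, and $\varepsilon>0$, and which returns a point $z$ with $\norm{z-T(z)}_P\le\varepsilon$. Put $\varepsilon':=\varepsilon\min\{\eta,\sigma\}^{1/2}/(2D^2)$. Simultaneously for all pairs of admissible norms, the method uses at most
\[
2^{O(\sqrt{\log D})}\ \frac\gamma\alpha\Big(1+\log\frac{R_0}{\varepsilon'}\Big)
\]
iterations. Here $\gamma$ is the operator norm of $K$ for the pair, $R_0:=\max\{\varepsilon',2\dist(z^0,\Zs)\}$, and $\alpha\le\gamma$ is any constant for which the problem is $(\alpha,R_0)$-sharp in that pair.
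\end{theorem}
\begin{proof}
Let $\mu$ be the largest absolute entry of $K$. An admissible norm satisfies $\norm u_\infty\le D\norm u$, so the operator norm of any admissible pair lies in $[\mu D^{-2},\mu D^4]$. Hence $O(\log D)$ values $\gamma'=2^i\mu$ include one in $[\gamma,2\gamma]$ for every pair.

Create one process for each choice of $\gamma'$ and of two sequences from Lemma~\ref{lem:net}, with the constant $a$ of that lemma. There are $2^{O(G)}$ processes. For $N=1,2,4,\dots$, each process does the following.
\begin{enumerate}[nosep]
\item Run $\textsc{Epoch}(z^0,R,N)$ for $R=\varepsilon',2\varepsilon',4\varepsilon',\dots$ until an epoch does not abort.
\item While $R>\varepsilon'$, halve $R$ and run an epoch from the last output. Leave this loop if an epoch aborts.
\item Apply the stopping test to the last output. This counts as one iteration.
\end{enumerate}
The processes take turns, one iteration at a time, and the method stops at the first test that passes.

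Fix a pair of admissible norms. Consider a process whose sequences are level systems for this pair and whose $\gamma'$ lies in $[\gamma,2\gamma]$. By Proposition~\ref{prop:load}, its stage~1 ends with $R\le R_0$. For each $N$, it therefore runs at most $2(1+\log_2(R_0/\varepsilon'))$ epochs.

Suppose that $N\ge N^\star:=2^{41}a^3\gamma/\alpha$. By Proposition~\ref{prop:halve}, the output of stage~1 lies within $R/2$ of $\Zs$. By induction with Propositions~\ref{prop:load} and~\ref{prop:halve}, no epoch of stage~2 aborts, and the last output $z$ satisfies $\dist(z,\Zs)\le\varepsilon'/2$. Firm nonexpansiveness of $T$ and the bound $P\preceq2I/\min\{\eta,\sigma\}$ give
\[
\norm{z-T(z)}_P\le\dist_P(z,\Zs)\le\Big(\frac2{\min\{\eta,\sigma\}}\Big)^{1/2}D^{3/2}\dist(z,\Zs)\le\varepsilon.
\]
So this process passes the test within $O(N^\star(1+\log(R_0/\varepsilon')))$ of its own iterations. The claim follows, since both $a^3$ and the number of processes are $2^{O(G)}$.
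\end{proof}

One can also give every second iteration to PDFP, with the same stopping test. The combined method needs at most twice the smaller of the two iteration counts. It thus retains the residual guarantee of PDFP on every instance, up to a factor of two.

%======================================================================
\section{Comparison with the Euclidean rate}\label{sec:compare}

In this section, we quantify the gain. Section~\ref{sec:tu} bounds the sharpness constant for totally unimodular constraints, Section~\ref{sec:gap} proves the separation from PDFP, and Section~\ref{sec:order} shows that the dependence on $\gamma/\alpha$ has the right order. The first two use $\ell_1$ for $x$ and $\ell_\infty$ for $w$. For the projection, the operator norm is then $\gamma=1+\norm A_{1\to1}$, where $\norm A_{1\to1}$ is the largest $\ell_1$ norm of a column.

\subsection{An explicit sharpness constant}\label{sec:tu}

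The following proof uses the duality argument behind Hoffman's bound~\cite{Hoffman}.

\begin{proposition}\label{prop:tu}
Let $A$ be totally unimodular, and let $b$, $q$, $\tilde x$ and the finite bounds of $X$ be integral. For every $R>0$, the projection problem is $(\alpha,R)$-sharp with $\alpha^{-1}=(m+1)\max\{1,R\}$.
\end{proposition}
\begin{proof}
Let $v=(v_x,v_w)\in F(z)$. If $\norm v_*\ge1/(m+1)$, then~\eqref{eq:sharp} is immediate. Otherwise both $\norm{v_x}_\infty$ and $\norm{v_w}_1$ are below $1/(m+1)$, and we show that $\dist(z,\Zs)\le(m+1)\norm v_*$.

The graphs of $N_X$ and $N_W$ are finite unions of boxes with integral or infinite bounds. Choose such boxes $X'\times U$ and $W'\times U'$ that contain $(x,K^\top w+v_x)$ and $(w,\bar b-Kx+v_w)$, respectively. Define
\[
\mathcal X:=\{x'\in X':\bar b-Kx'\in U'\},\qquad\mathcal W:=\{w'\in W':K^\top w'\in U\}.
\]
Then $\mathcal X\times\mathcal W\subseteq\Zs$. Each set is given by a totally unimodular system of inequalities with an integral right-hand side. The system has \emph{box rows}, from $X'$ or $W'$, and \emph{coupling rows}, from $K$ or $K^\top$. The points $x$ and $w$ satisfy their box rows. The violations of $x$ sum to at most $\norm{v_w}_1$, and each violation of $w$ is at most $\norm{v_x}_\infty$.

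\emph{Step 1: both sets are nonempty.} By Farkas' lemma, an infeasible system has a certificate supported on a minimal dependent set of rows. By total unimodularity, its multipliers can be scaled to one. By integrality, every point then has total violation at least $1$ on these rows. This is impossible for $\mathcal X$, since $\norm{v_w}_1<1$.

For $\mathcal W$, it suffices to show that a minimal dependent set has at most $m+1$ coupling rows. These rows are $\pm(e_j,A_j)$, where $A_j$ is column $j$ of $A$. A pair of opposite rows is itself such a set, and $2\le m+1$. Any other such set must contain a box row $\pm(e_j,0)$ for each of its coupling rows. Any $m+1$ coupling rows are already dependent together with their box rows, so there cannot be more.

\emph{Step 2: inverses.} Let $M$ be a nonsingular $k\times k$ submatrix of $K$. At least $k-m$ of its rows are distinct unit vectors. Each column of $M^{-1}$ therefore has at most $m+1$ nonzero entries, all equal to $\pm1$. Thus $\norm{M^{-1}}_{1\to1}\le m+1$.

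\emph{Step 3: distances.} Write $\mathcal X=\{x':Hx'\le g\}$. The optimality condition at a nearest point and Carath\'eodory's theorem give $\dist(x,\mathcal X)=\ip\zeta{Hx-g}$ for some $\zeta\ge0$ that is supported on linearly independent rows and has $\norm{H^\top\zeta}_\infty\le1$. Delete the coordinates of the box rows in this support. The coupling rows in the support remain independent. Their signed multipliers $\zeta'$ therefore solve $M^\top\zeta'=g'$, for some $M$ as in Step~2 and some subvector $g'$ of $H^\top\zeta$. Hence $\norm{\zeta'}_\infty\le m+1$. Box rows contribute nothing positive to $\ip\zeta{Hx-g}$, so $\dist(x,\mathcal X)\le(m+1)\norm{v_w}_1$.

For $\mathcal W$, the same argument gives $M\zeta'=g'$ with $\norm{g'}_1\le1$. Hence $\norm{\zeta'}_1\le m+1$ and $\dist(w,\mathcal W)\le(m+1)\norm{v_x}_\infty$.
\end{proof}

For every integer target, Theorem~\ref{thm:rate} now gives the iteration bound
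\[
O\Big((1+\norm A_{1\to1})\,m\max\{1,R_0\}\,\log^3(m+n)\,\log\frac{R_0}\varepsilon\Big).
\]

\subsection{A separation from PDFP}\label{sec:gap}

Consider the projection of $\tilde x=0$ onto a set-partitioning constraint:
\begin{equation}\label{eq:example}
\min\big\{\norm x_1:\ x_1+\dots+x_n=1,\ x\ge0\big\}.
\end{equation}
Its saddle points are the points $(x,s,y)=(x,-\mathbf 1,1)$ with $x$ feasible. Indeed, a coordinate with $x_j>0$ forces $s_j=-1$ and $y=1$, and then $s_i+y\le0$ forces $s_i=-1$ for all $i$. We use the $n$ starting points $z^{[j]}:=(2e_j,-\mathbf 1,1)$, each at distance $1$ from $\Zs$.

\begin{proposition}\label{prop:gap}
On problem~\eqref{eq:example} with $n\ge2$, the following hold.
\begin{enumerate}[nosep,label=(\roman*)]
\item From every $z^{[j]}$, L-PDFP reaches distance $\varepsilon\le1/2$ in $O(\log^3n\log(1/\varepsilon))$ iterations.
\item For every diagonal preconditioner and all valid fixed step sizes, there is a $j$ such that~\eqref{eq:alphaP} at $z^{[j]}$ forces $\alpha_P<n^{-1/2}$. From this point, and under any restart schedule, PDFP needs more than $\sqrt n/4$ evaluations of $T$ to halve $\dist_P(\cdot,\Zs)$.
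\end{enumerate}
\end{proposition}
\begin{proof}
Part (i) is Theorem~\ref{thm:rate} with $R_0=1$, $\gamma=2$ and, by Proposition~\ref{prop:tu}, $\alpha=1/2$.

For (ii), scale the row by $\varrho>0$ and the columns by $\chi_1,\dots,\chi_n>0$, as in~\cite[Sect.~4.2]{LLM}. The data become $\hat A=\varrho\chi^\top$, $\hat b=\varrho$ and $\hat q=\chi$. The point $z^{[j]}$ becomes $z^0=(2e_j/\chi_j,-\chi,1/\varrho)$. Choose $j$ with $\chi_j$ minimal. The step-size condition $\eta\sigma(1+\norm{\hat A}_2^2)<1$ gives $\eta\sigma\varrho^2\chi_j^2<1/n$.

By~\eqref{eq:pdhg}, $z^0-T(z^0)=(0,0,\sigma\varrho)$, whose $P$-norm is $\sqrt\sigma\varrho$. Every saddle point has the same dual part as $z^0$, and its $j$th primal coordinate is at most $1/\chi_j$. Thus $\dist_P(z^0,\Zs)\ge1/(\sqrt\eta\chi_j)$, and
\[
\norm{z^0-T(z^0)}_P<n^{-1/2}\dist_P(z^0,\Zs).
\]
This proves the bound on $\alpha_P$.

The map $2T-I$ is nonexpansive in the $P$-norm, so for every $z$,
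\[
\norm{(2T-I)z-z^0}_P\le\norm{z-z^0}_P+2\norm{z^0-T(z^0)}_P.
\]
Every iterate or restart point of PDFP is a convex combination of earlier points and their images under $2T-I$. After $t$ evaluations of $T$, all these points lie within $2t\norm{z^0-T(z^0)}_P$ of $z^0$. Halving the distance therefore requires $2t/\sqrt n>1/2$.
\end{proof}

Passing from our norm to the $P$-norm changes only the argument of the logarithm in~(i). For instance, if the scaling factors and step sizes lie between $n^{-O(1)}$ and $n^{O(1)}$, then L-PDFP performs the task in~(ii) in $O(\log^4n)$ iterations.

\subsection{The order of the rate}\label{sec:order}

The usual chain example shows that the factor $(\gamma/\alpha)\log(1/\varepsilon)$ is needed for problem~\eqref{eq:saddle} in each pair $(\ell_p,\ell_{p^*})$. Take $X=W=\R^{2t+2}$, $c=0$, $\bar b=e_1$ and $K=I-\theta S$, where $S$ is the forward shift and $1/2\le\theta<1$. Then~\eqref{eq:gamma} and~\eqref{eq:sharp} hold with $\gamma=2$ and $\alpha=1-\theta$, and the solution is $x_j=\theta^{j-1}$, $w=0$.

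Consider a method that starts at zero and makes a coordinate nonzero only through $\bar b$ or a product with $K$ or $K^\top$. PDFP and L-PDFP are both of this type. After $t$ products, only the first $t+1$ coordinates can be nonzero, so the relative error is at least $\theta^{t+1}/2$. Since $\log(1/\theta)\le2\alpha$, relative error $\varepsilon$ requires $t+1\ge(2\alpha)^{-1}\log(1/(2\varepsilon))$.

%======================================================================
\section{Conclusion}\label{sec:concl}

We have shown that the pump's projection can be solved at the accelerated linear rate of any pair of symmetric norms, with the same order of work per iteration as PDFP. A single method competes with all admissible pairs at a subpolynomial cost. On a set-partitioning constraint, the gain over optimally preconditioned PDFP is of order $\sqrt n$, up to logarithms. We leave open whether the overhead in Theorem~\ref{thm:auto} can be made polylogarithmic, and whether the level rule remains valid with constants small enough for practical use.

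\end{document}
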